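\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dmax}{\Delta_{\max}}

\begin{document}

\title{Balancing the Books: A Direct Proof of the Bias Bound for Approximate Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much work does it take to show that a slightly inaccurate Metropolis-Hastings test produces only slightly biased samples? Korattikara, Chen and Welling proved that the stationary bias in total variation is at most $\Dmax/(1-\eta)$, where $\Dmax$ is the largest error in the acceptance probability and $\eta$ is the contraction constant of the exact chain. We derive this bound in a few lines by following the probability of one event through one step. The shortest earlier argument we know compares the two transition kernels and then applies a perturbation lemma. We keep the idea behind that lemma, but need no separate kernel estimate and no coupling. The same computation bounds the bias of a finite run in terms of the average acceptance error.
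\end{abstract}

\section{Introduction}

On a large dataset, the expensive part of the Metropolis-Hastings (MH) algorithm \citep{metropolis,hastings} is deciding whether to accept a proposal. \citet{kcw} make this decision with a sequential test that often stops after seeing part of the data. The test sometimes errs, so the chain no longer targets the posterior. Their main theorem limits the damage: if the exact chain contracts towards the posterior, the bias is at most proportional to the error in the acceptance probability.

Their proof first bounds the distance between the exact and approximate transition kernels. It then shows that the law of the approximate chain enters a ball around the posterior, proves by induction that it stays there, and takes limits in time and in the radius. Bounds of this kind belong to the perturbation theory of Markov chains \citep{seneta,mitrophanov}, which has been applied to approximate MH by \citet{alquier}, \citet{pillai} and \citet{rs}, among others.

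It is well known that the ball argument can be replaced by one triangle inequality, which bounds the bias by $\eta$ times itself plus the one-step error. This appears in \citet[Proposition~3]{jm}, in \citet[Lemma~1]{de}, who note that it is older, and in the survey of \citet[Theorem~19.2.1]{rsq}. That inequality, together with an estimate for the kernels, is the simplest earlier proof we know.

Here we replace both stages by one identity. Start the two chains from the stationary distribution of the approximate one. After one step, the probability of an event is an affine function of the acceptance probability, and the approximate step leaves it unchanged. A subtraction then gives the theorem. The saving is in steps and tools, and we claim no new principle. Bounding the bias in terms of itself is the idea of the works just cited, and the affine dependence is also what \citet[Section~4]{rs} use to compare MH kernels.

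Section~\ref{sec:mh} describes the two chains. Section~\ref{sec:analysis} states the theorem and a variant for finite runs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{sec:proof}, followed by a comparison with the earlier one.

\section{Exact and Approximate Metropolis-Hastings Tests}\label{sec:mh}

Let $\cS_0$ be the posterior on a measurable space $\Theta$ and let $q$ be a proposal kernel. Any measurable \emph{acceptance rule} $a:\Theta\times\Theta\to[0,1]$ defines a Markov chain, which moves from $\theta$ as follows:
\begin{enumerate}
\item Propose $\theta'\sim q(\cdot|\theta)$.
\item Go to $\theta'$ with probability $a(\theta,\theta')$, and otherwise remain at $\theta$.
\end{enumerate}
The exact chain, with kernel $\cT_0$, uses the rule given in terms of densities by
\begin{equation}\label{eqn:pa}
P_a(\theta,\theta')=\min\left[1,\frac{\cS_0(\theta')\,q(\theta|\theta')}{\cS_0(\theta)\,q(\theta'|\theta)}\right].
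\end{equation}
We write $P\cT_0$ for the distribution after one exact step from a distribution $P$.

At each step, the approximate chain of \citep{kcw} draws a uniform variable $u$ to set a threshold, and reads random mini-batches until it is confident on which side of the threshold the mean log-likelihood difference lies. Its acceptance rule $P_{a,\epsilon}(\theta,\theta')$ is the probability, over $u$ and the mini-batches, that this test accepts. The details of the test play no role below, and $P_{a,\epsilon}$ may be any acceptance rule. Put
\[
\Delta=P_{a,\epsilon}-P_a,\qquad \Dmax=\sup_{\theta,\theta'}|\Delta(\theta,\theta')|.
\]

\section{Error Analysis and Test Design}\label{sec:analysis}

\subsection{Error in the Stationary Distribution}

We measure error by the total variation distance\footnote{Taking complements shows that $d_v$ is symmetric. If $P$ and $Q$ have densities $f_P$ and $f_Q$, the supremum is attained at $\{f_P>f_Q\}$. Since $f_P-f_Q$ integrates to zero, its value is $\frac12\int|f_P-f_Q|$, the definition used in \citep{kcw}.} $d_v(P,Q)=\sup_A\,[P(A)-Q(A)]$, where $A$ ranges over the measurable sets. The hypothesis of \citep{kcw} is that, for some $\eta\in[0,1)$ and every distribution $P$,
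\begin{equation}\label{eqn:contraction}
d_v(P\cT_0,\cS_0)\le\eta\,d_v(P,\cS_0).
\end{equation}

\begin{theorem}[Korattikara, Chen and Welling]\label{thm:bound}
If Eqn.~\ref{eqn:contraction} holds, then every stationary distribution $\cS_\epsilon$ of the approximate chain satisfies
\[
d_v(\cS_0,\cS_\epsilon)\le\frac{\Dmax}{1-\eta}.
\]
\end{theorem}

As in the original, the theorem concerns a given stationary distribution and does not assert that one exists. We do not need it to be unique, or the chain to converge to it.

The proof in Appendix~\ref{sec:proof} is a piece of bookkeeping. Consider the event to which $\cS_\epsilon$ gives the largest excess probability over $\cS_0$, say $d$. An exact step removes at least $(1-\eta)d$ of this excess, while an approximate step removes none. The two amounts differ by at most $\Dmax$, so $(1-\eta)d\le\Dmax$. For general acceptance rules this is best possible (Appendix~\ref{sec:equality}).

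\subsection{Average Error in a Finite Run}

To choose the parameters of the test, \citet{kcw} recommend constraining the average of $|\Delta|$ over the pairs $(\theta,\theta')$ that the chain encounters. Theorem~\ref{thm:bound} involves only the supremum, but its proof also covers the average (Appendix~\ref{sec:finiteproof}).

\begin{proposition}\label{prop:finite}
Assume Eqn.~\ref{eqn:contraction}. Run the approximate chain from any initial distribution, with states $\theta_t$ and proposals $\theta'_t$. For $T\ge1$, let $\bar P$ be the average of the laws of $\theta_0,\dots,\theta_{T-1}$, and let $\bar\Delta=\frac1T\sum_{t=0}^{T-1}\E|\Delta(\theta_t,\theta'_t)|$. Then
\[
d_v(\cS_0,\bar P)\le\frac{\bar\Delta+1/T}{1-\eta}.
\]
\end{proposition}

This bounds the bias, including burn-in, of the sample average of any measurable $f:\Theta\to[0,1]$, and it requires no stationary distribution. Note that $\bar\Delta$ is an expectation for the chain actually run, which a trial run can only estimate. Related bounds are known for time averages with a uniform one-step error \citep[Theorem~5]{jm}, and for terminal laws with errors weighted by the states visited \citep[Proposition~8.54]{distances}.

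\section{Conclusions}\label{sec:conclusion}

The bias bound for approximate MH follows from the observation that, at stationarity, the accepted moves into and out of an event balance. The argument uses neither detailed balance nor the form of the sequential test, and it carries over to finite runs. In applications, the difficult task remains to verify the contraction condition and to estimate $\eta$.

\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{sec:proof}

\subsection{One Event and One Step}

\begin{proof}
Let $d=d_v(\cS_\epsilon,\cS_0)$ and fix an event $A$. Draw $\theta\sim\cS_\epsilon$ and $\theta'\sim q(\cdot|\theta)$. Accepting the proposal changes the indicator of $A$ by
\[
J=\one_A(\theta')-\one_A(\theta)\in\{-1,0,1\},
\]
and rejecting it changes nothing. So after a step with rule $a$, the probability of $A$ is $\cS_\epsilon(A)+\E[aJ]$. For $a=P_{a,\epsilon}$ this equals $\cS_\epsilon(A)$ by stationarity, and for $a=P_a$ it equals $(\cS_\epsilon\cT_0)(A)$. Subtracting, and then applying Eqn.~\ref{eqn:contraction} to $\cS_\epsilon$,
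\begin{equation}\label{eqn:main}
\cS_\epsilon(A)\;=\;(\cS_\epsilon\cT_0)(A)+\E[\Delta\cdot J]\;\le\;\cS_0(A)+\eta d+\Dmax.
\end{equation}
As $A$ is arbitrary, $d\le\eta d+\Dmax$. Since $d$ is finite and $\eta<1$, the theorem follows.
\end{proof}

\subsection{Comparison with the Shortest Earlier Proof}

Starting from the same hypotheses, the earlier proof has three steps.
\begin{enumerate}
\item Write out $\cT_0$ and the approximate kernel $\cT_\epsilon$, each with its rejection atom, and show that $d_v(\cT_\epsilon(\theta,\cdot),\cT_0(\theta,\cdot))\le\Dmax$ for every $\theta$ (cf.\ \citep{alquier,rs}).
\item Integrate over $\theta$, using convexity of $d_v$, to get $d_v(\cS_\epsilon\cT_\epsilon,\cS_\epsilon\cT_0)\le\Dmax$.
\item Apply the triangle inequality to $\cS_\epsilon$, $\cS_\epsilon\cT_0$ and $\cS_0$, use stationarity and contraction, and rearrange \citep{jm,de}.
\end{enumerate}
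In \citep{kcw} the first two steps are a single computation with Dirac densities. They can also be done by coupling the two decisions, in the spirit of \citet{nicholls}, and invoking the coupling inequality. That requires an auxiliary randomization. If the actual tests merely share $u$, false acceptances and false rejections add up in the probability of disagreement, whereas they cancel in $\Delta$.

Eqn.~\ref{eqn:main} does the work of all three steps. Rejections contribute zero to the change in an indicator, so the atom never appears. The state is random from the outset, so there is no pointwise estimate to integrate. The supremum over events is taken once, at the end, so the triangle inequality reduces to adding two numbers. The only tools left are linearity of expectation and the definition of $d_v$. A reader who takes steps 1 and 2 for granted already has a one-line proof in step 3, and we do not shorten that line. The simplification concerns the proof as a whole.

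\section{Proof of Proposition~\ref{prop:finite}}\label{sec:finiteproof}

\begin{proof}
Let $d=d_v(\bar P,\cS_0)$. Choose $\tau$ uniformly from $\{0,\dots,T-1\}$, independently of the run, and set $(\theta,\theta')=(\theta_\tau,\theta'_\tau)$. Then $\theta\sim\bar P$, $\theta'\sim q(\cdot|\theta)$ and $\E|\Delta|=\bar\Delta$. Fix $A$ and define $J$ as before. A telescoping sum takes the place of stationarity:
\[
\E[P_{a,\epsilon}J]=\frac1T\sum_{t=0}^{T-1}\big[\Pr(\theta_{t+1}\in A)-\Pr(\theta_t\in A)\big]\ge-\frac1T.
\]
Since $(\bar P\cT_0)(A)=\bar P(A)+\E[P_aJ]$, Eqn.~\ref{eqn:contraction} gives
\[
\bar P(A)=(\bar P\cT_0)(A)+\E[\Delta\cdot J]-\E[P_{a,\epsilon}J]\le\cS_0(A)+\eta d+\bar\Delta+\frac1T.
\]
Hence $d\le\eta d+\bar\Delta+1/T$.
\end{proof}

\section{An Example with Equality}\label{sec:equality}

\citet[Section~4]{jm} use a two-state chain to show sharpness for general kernels. The following variant has the MH form. Given $\eta\in[0,1)$ and $0<\delta<1-\eta$, put $b=1-\eta-\delta$. On $\Theta=\{0,1\}$ take
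\[
\cS_0(1)=\frac{\delta}{1-\eta},\qquad q(1|0)=1,\qquad q(0|1)=b,\qquad q(1|1)=1-b.
\]
Eqn.~\ref{eqn:pa} gives $P_a(0,1)=\delta$ and $P_a(1,0)=1$. Thus $(P\cT_0)(1)=\delta+\eta P(1)$, and Eqn.~\ref{eqn:contraction} holds with equality. Let the approximate rule always reject the move $0\to1$ and agree with $P_a$ elsewhere. Then $\Dmax=\delta$, the unique stationary distribution $\cS_\epsilon$ is the point mass at $0$, and $d_v(\cS_0,\cS_\epsilon)=\Dmax/(1-\eta)$.

\end{document}
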